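# Early stopping of the d.c. algorithm in transfer learning of individualized treatment rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear treatment rules can be transferred from an experiment to a target population by minimizing a weighted smoothed ramp risk with the difference-of-convex (d.c.) algorithm. The existing guarantee for this learner concerns the global minimizer. We study the iterates and show that, without a penalty, the iteration count acts as an inverse bandwidth. We assume bounded data, smoothness near a nondegenerate optimal boundary, weighted contrasts estimated to order $o_p(n^{-2/5})$, and a start from which the population algorithm converges to that boundary. After $T\le n^{1/3}/\log n$ steps, with $T\to\infty$, the error is a bias of order $T^{-\lambda}$ plus an asymptotically normal term of order $(T/n)^{1/2}$. Here $\lambda\in(0,2]$ is an explicit eigenvalue, and the bias gains a logarithm at $\lambda=2$. If $\lambda>1$, early stopping is polynomially more accurate than global minimization. If $\lambda\le1$, then for almost every start near the optimum, no such $T$ attains even the cube-root rate. Transfer weights can move $\lambda$ across this threshold, even when the optimal rule is linear. Capping the scale of the iterates gives the rate $n^{-2/5}$ for every $\lambda$.

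## 1 Introduction

A linear individualized treatment rule (ITR) is easy to inspect, but the best linear rule depends on the population in which it is used. Wu and Yang (2021) therefore weight an experimental sample to match real-world data (RWD) and solve a weighted classification problem. They use the smoothed ramp loss of Zhou et al. (2017), with no penalty, and minimize it by the d.c. algorithm (Le Thi and Pham Dinh, 1997). They prove risk consistency for the exact minimizer and leave inference open. The rule that is reported, however, is an iterate of the algorithm. How accurate is the $T$th iterate, and do further iterations help?

Much is known about exact optimizers. Maximizing the empirical value leads to cube-root asymptotics (Kim and Pollard, 1990). Smoothing with an externally chosen bandwidth gives asymptotic normality at rate $n^{-2/5}$, or faster with higher-order kernels (Horowitz, 1992; Wu and Wang, 2021; Feng et al., 2022). Chen et al. (2024) reach these rates by Newton steps along a prescribed sequence of bandwidths. For d.c. methods, Qi et al. (2022) study the statistical behavior of stationary points, and Zhang et al. (2026) develop a penalized version of the ramp learner. These results do not cover the unpenalized iterates, for which no bandwidth is chosen and whose population path diverges.

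In this article, we derive the rate and limit distribution of these iterates. The conditions are boundedness, local smoothness, accurate nuisance estimates, and convergence of the population path to a nondegenerate optimum. The contrast function need not be linear. There are four findings.

1. The coefficients grow linearly in $T$, so the algorithm shrinks its own bandwidth like $1/T$. Its direction converges at a rate governed by an exponent $\lambda\le2$.
2. For $T\le n^{1/3}/\log n$ and almost every start near the optimum, a suitable $T$ beats the cube-root rate if and only if $\lambda>1$. Every global minimizer is limited to that rate.
3. The exponent depends on the transfer weights. Bounded weights can thus change the rate of convergence, in either direction.
4. A one-line change to the algorithm removes the dependence of the rate on $\lambda$.

When the optimal rule is linear and the covariates have a regular density on a convex body, we also prove the required population convergence. It holds as soon as one iterate has a higher smoothed value than both constant rules.

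The rate $n^{-2/5}$ itself is due to Horowitz (1992). To our knowledge, the analysis of the iterates and the threshold are new. We borrow the comparison of population and sample iterates from Balakrishnan et al. (2017). Related phenomena are regularization by early stopping (Raskutti et al., 2014), directional convergence of diverging iterates (Soudry et al., 2018), the concentration of policies under reward-weighted regression (Štrupl et al., 2022), and eigenvalue conditions in stochastic approximation (Fabian, 1968).

Section 2 gives the setup. Section 3 describes the population dynamics and the modified algorithm, and Section 4 gives the sample theory. Section 5 works out an example, and Section 6 concludes. All proofs are in the Supplementary Materials below.

## 2 Basic Setup

### 2.1 Notation

Let $X=(X_1,Z^\top)^\top\in\mathbb R^{p+1}$, where $p$ is fixed and the first entry of $Z$ is the constant 1. Expectations refer to the experimental population. Let $w(X)$ be the density ratio of the target to the experimental covariates, and let $\tau(X)$ be the contrast function.

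We write $\Gamma$ for $w(X)$ times the augmented inverse probability weighted (AIPW) contrast, with nuisance parameters at their limits, so that $E(\Gamma\mid X)=w(X)\tau(X)$. Then
$$V(\eta)=E\{\Gamma\,\mathbf 1(\eta^\top X>0)\}$$
is the target value of the rule $\mathbf 1(\eta^\top X>0)$, relative to treating nobody. The learner uses estimates $\hat\Gamma_i=\hat w_i\hat\tau_i^w$ for the $n$ experimental subjects. The unweighted learner corresponds to $w=1$.

**Assumption 1.** *a: The pairs $(X_i,\Gamma_i)$ are i.i.d. and bounded. b: $\varepsilon_n=\max_i|\hat\Gamma_i-\Gamma_i|=o_p(n^{-2/5})$.*

Part b allows regular parametric nuisance models, with a correct model for the weights and RWD of size $m\gg n^{4/5}$. No sample splitting is needed.

Let $\eta^*$ index the optimal linear rule, scaled so that the coefficient of $X_1$ is 1, and put $S=\eta^{*\top}X$. Every $\eta$ whose first coefficient $r$ is positive can be written as
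$$\eta^\top X=(S+\theta^\top Z)/h,\qquad h=1/r .$$
Thus $\theta$ is the error of the rule and $h$ is a bandwidth.

Let $q(s\mid z)$ be the conditional density of $S$ given $Z=z$. For $y=\pm1$, define
$$a_y(s,z)=q(s\mid z)E\{\max(y\Gamma,0)\mid S=s,Z=z\},\qquad \sigma^2(s,z)=q(s\mid z)E(\Gamma^2\mid S=s,Z=z).$$
Put $a=a_1+a_{-1}$ and $g=a_1-a_{-1}$. Primes on these functions denote derivatives in $s$.

**Assumption 2.** *a: For $s$ in a fixed neighborhood of 0, the density $q$ exists and is bounded, $\sigma^2$ is continuous in $s$, and each $a_y$ has three continuous derivatives in $s$, bounded uniformly in $(s,z)$. b: $E\{Zg(0,Z)\}=0$, and the matrices*
$$M=E\{a(0,Z)ZZ^\top\},\qquad G=E\{g'(0,Z)ZZ^\top\},\qquad \Omega=E\{\sigma^2(0,Z)ZZ^\top\}$$
*are positive definite.*

The covariates in $Z$ may be discrete, and $\tau$ need not vanish on the boundary $S=0$. In part b, $E\{Zg(0,Z)\}$ is the gradient of the value at $\theta=0$ and $-G$ is its Hessian. The regret is therefore
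$$V(\eta^*)-V(\eta)=\tfrac12\theta^\top G\theta+o(|\theta|^2).\tag{1}$$
We use the norm $|\theta|=(\theta^\top M\theta)^{1/2}$.

### 2.2 The existing learning method

For $j=0,1$, let $l_j(u)$ equal $0$ for $u\ge j$, $(j-u)^2$ for $j-1\le u<j$, and $2j-2u-1$ for $u<j-1$. The smoothed ramp loss is $l=l_1-l_0$. With $y=\operatorname{sign}(\Gamma)$, the population d.c. algorithm is
$$\eta_{t+1}=\arg\min_\eta E\big[|\Gamma|\{l_1(y\eta^\top X)-l_0'(y\eta_t^\top X)\,y\eta^\top X\}\big].\tag{2}$$
The sample iterates $\hat\eta_t$ use the empirical mean $\mathbb P_n$ and the $\hat\Gamma_i$. This is Algorithm 1 of Wu and Yang (2021). When the transfer weights are included in its initial multipliers, its first subproblem is solved by $\eta=0$.

Let $K(u)=(1-|u|)_+$, with distribution function $F$. Since $l=2(1-F)$, minimizing the risk $E\{|\Gamma|\,l(y\eta^\top X)\}$ amounts to maximizing the smoothed value
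$$\tilde V(\eta)=E\{\Gamma F(\eta^\top X)\}.$$
A step of (2) never decreases $\tilde V$. Our benchmark is the following elementary consequence of the scale of $\eta$ being free.

**Proposition 1.** *Every global minimizer of the empirical smoothed ramp risk maximizes the empirical value $\hat V(\eta)=\mathbb P_n\{\hat\Gamma\,\mathbf 1(\eta^\top X>0)\}$. Under Assumptions 1 and 2, if $\delta_n=o(n^{-1/3})$, then the probability that some global minimizer has $r>0$ and $|\theta|\le\delta_n$ tends to zero.*

Exact minimization therefore gains nothing from the smoothness of the loss.

## 3 Dynamics of the d.c. algorithm

### 3.1 A balancing form of the step

Let $U$ be uniform on $(0,1)$ and independent of the data.

**Lemma 1.** *The vector $\eta_{t+1}$ solves (2) if and only if*
$$E\{|\Gamma|X\,\mathbf 1(\eta_{t+1}^\top X>yU)\}=E\{|\Gamma|X\,\mathbf 1(\eta_t^\top X>-yU)\}.\tag{3}$$
*The same holds in the sample.*

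Each step thus balances covariate moments between two randomly shifted half-spaces. This form makes the step explicit when $h$ is small.

### 3.2 The iteration count as an inverse bandwidth

Define
$$c=\frac{G_{11}}{2M_{11}},\qquad \Lambda=c^{-1}M^{-1}G,\qquad \mu=E\Big[Z\Big\{\frac{g''(0,Z)}{12}-\frac{c\,a'(0,Z)}3\Big\}\Big].$$
The matrix $\Lambda$ is self-adjoint for our norm. Let $\lambda$ be its smallest eigenvalue and $\Pi$ the projection on the corresponding eigenspace. Then
$$\lambda=2\,\frac{\min_{x\ne0}\,x^\top Gx/x^\top Mx}{G_{11}/M_{11}}\in(0,2].\tag{4}$$
The ratio $g'/a$ is a signal-to-noise slope across the boundary. If it is constant along the boundary, then $\lambda=2$. If it varies greatly, $\lambda$ can be small. Put
$$\omega_t=t^{-\lambda}\ \text{ if }\lambda<2,\qquad \omega_t=t^{-2}\log t\ \text{ if }\lambda=2 .$$

We call a start $\eta_0$ *attracted* if every subproblem (2) has a unique solution, $r_t\to\infty$ and $\theta_t\to0$. This says that the algorithm would succeed with infinite data. Let $\mathcal B_\delta=\{(h,\theta):0<h\le\delta,\ |\theta|\le\delta\}$.

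**Theorem 1.** *Under Assumptions 1a and 2, there is $\delta>0$ such that every start in $\mathcal B_\delta$ is attracted. For every attracted start,*
$$r_t/t\to c,\qquad \theta_t/\omega_t\to v$$
*for some $v$ in the range of $\Pi$. If $\lambda<2$, then $v\ne0$ for Lebesgue-almost every start in $\mathcal B_\delta$. If $\lambda=2$, then $v=c^{-3}\Pi M^{-1}\mu$ for every attracted start.*

Smoothing at bandwidth $1/(ct)$ would ordinarily give a bias of order $t^{-2}$. The algorithm is slower because it shrinks the bandwidth before the direction has settled. The scale grows at a speed set by the average signal-to-noise slope, while the direction converges at a speed set by the weakest slope.

### 3.3 Starting values

When the optimal rule is linear, attraction can be established from distant starts.

**Assumption 3.** *a: The nonconstant covariates have a density supported on a convex body $\mathcal X$. The products $\bar a_y(x)$ of this density and $E\{\max(y\Gamma,0)\mid X=x\}$ are Lipschitz on $\mathcal X$ and positive in its interior. b: In the interior, $\bar a_1-\bar a_{-1}$, and hence $\tau$, has the same sign as $\eta^{*\top}x$.*

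Call $\eta$ *active* if $|\eta^\top x|<1$ at some interior point of $\mathcal X$. The zero vector is active. Let $V_0=\max(0,E\Gamma)$ be the value of the better constant rule.

**Theorem 2.** *Under Assumptions 1a, 2 and 3, the path from an active start is uniquely defined. Either $\tilde V(\eta_t)\le V_0$ for all $t$, or the start is attracted. In particular, $\eta_0=0$ is attracted if the target average treatment effect is zero. If $\lambda<2$, then $v\neq0$ for almost every attracted active start.*

### 3.4 Capping the scale

Theorem 1 suggests keeping the bandwidth from shrinking past its statistically useful size.

**Algorithm 1 (capped d.c. algorithm).** Repeat the following.

1. Take one sample d.c. step.
2. If the first coefficient $r$ exceeds $n^{1/5}$, multiply the coefficient vector by $n^{1/5}/r$.

The second step leaves the current rule unchanged and requires no knowledge of $\lambda$.

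## 4 Asymptotic Properties

We first treat the unmodified algorithm. With $x^\Lambda=\exp(\Lambda\log x)$, define
$$L(u)=\int_0^1x^\Lambda K(xu)\,dx,\qquad \Sigma=\frac1c\int_{-\infty}^\infty L(u)M^{-1}\Omega M^{-1}L(u)^\top du .$$
The matrix-valued kernel $L$ combines all the bandwidths visited by the algorithm. The matrix $\Sigma$ is finite and positive definite.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\hat\eta_0$ converges in probability to an attracted start, with limit $v$ as in Theorem 1. Let $T=T_n\to\infty$ be deterministic, with $T\le n^{1/3}/\log n$. Then $\hat r_T/T\to c$ in probability, and*
$$\hat\theta_T=\omega_Tv+(T/n)^{1/2}W_n+o_p\{\omega_T+(T/n)^{1/2}\},\qquad W_n\rightsquigarrow N(0,\Sigma).$$

**Corollary 1.** *Under the conditions of Theorem 3, the following hold.*

*(i) If $1<\lambda<2$ and $T\asymp n^{1/(2\lambda+1)}$, then $|\hat\theta_T|=O_p(n^{-\lambda/(2\lambda+1)})$ and the regret is $O_p(n^{-2\lambda/(2\lambda+1)})$.*

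*(ii) If $\lambda=2$ and $T\asymp(n\log^2n)^{1/5}$, then $|\hat\theta_T|=O_p\{n^{-2/5}(\log n)^{1/5}\}$.*

*(iii) If $v\ne0$, no other $T$ allowed in Theorem 3 improves the orders in (i) and (ii).*

*(iv) If $\lambda\le1$ and $v\ne0$, then $n^{1/3}|\hat\theta_T|\to\infty$ in probability for every allowed $T$.*

*(v) If $\lambda>1$ and $\omega_T=o\{(T/n)^{1/2}\}$, then $(n/T)^{1/2}\hat\theta_T\rightsquigarrow N(0,\Sigma)$.*

For $\lambda>1$, Proposition 1 shows that the early iterate is polynomially more accurate than the minimizer that the algorithm is meant to find. Beyond the best $T$, and within the allowed range, the error increases like $T^{1/2}$. The capped algorithm avoids this deterioration and has no threshold.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\hat\eta_0$ converges in probability to an attracted start. For every $\lambda$ and every $T\ge n^{1/5}\log^2n$, the $T$th iterate of Algorithm 1 satisfies*
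$$n^{2/5}\hat\theta_T\rightsquigarrow N\big(G^{-1}\mu,\ \tfrac23G^{-1}\Omega G^{-1}\big).$$
*Its regret is $O_p(n^{-4/5})$.*

## 5 An example

In both populations, let $X_1$ be uniform on $[-1,1]$ and independent of a binary covariate $X_2$. The populations differ only in $P(X_2=0)$. Let
$$\tau(X)=X_1\{1+(\gamma-1)X_2\},\qquad\gamma>1,$$
and let the AIPW contrast be $\tau(X)+\epsilon$. Here $\epsilon$ is independent of $X$, bounded and centered, with a smooth density. The optimal rule is $\mathbf 1(X_1>0)$ in both populations, and Assumptions 1a and 2 hold.

Let $\pi\in(0,1)$ denote $P(X_2=0)$ in the target population for the weighted learner, and in the experiment for the unweighted learner. The eigenvalues of $M^{-1}G$ are $1/E|\epsilon|$ and $\gamma/E|\epsilon|$. By (4),
$$\lambda=\frac2{\pi+\gamma(1-\pi)} .$$
Every exponent in $(0,2)$ therefore occurs.

**Table 1.** Best order of the target regret over the stopping times of Theorem 3, for almost every start in $\mathcal B_\delta$.

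| $\gamma$ | $\pi$ | $\lambda$ | Regret |
|---|---|---|---|
| 2 | 0.2 | $10/9$ | $n^{-20/29}$ |
| 2 | 0.8 | $5/3$ | $n^{-10/13}$ |
| 4 | 0.5 | $4/5$ | larger than $n^{-2/3}$ |
| 4 | 0.9 | $20/13$ | $n^{-40/53}$ |

Wu and Yang (2021) found by simulation that the unweighted learner did best when the optimal rule was linear. For early-stopped iterates the comparison can go either way. If $\gamma=4$ and $\pi$ is 0.5 in the experiment and 0.9 in the target, only the weighted learner beats the cube-root rate. Exchanging the populations reverses this conclusion.

## 6 Discussion

Under our conditions, the number of d.c. iterations is a smoothing parameter. Its effect is governed by one eigenvalue, which depends on the population to which the experiment is weighted. Capping the scale makes the rate independent of that eigenvalue.

Several questions remain. Our results for the unmodified algorithm stop at $n^{1/3}/\log n$ iterations and do not describe its eventual limit. For $\lambda<2$ we prove $v\ne0$ for almost every start, which does not decide the matter for a particular start such as zero. Penalties, growing dimension and finite-sample performance are not studied here.

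## Supplementary Materials

Throughout, $C$ denotes a constant that may change between occurrences. We use the following fact.

**Fact (R).** *Let $f(\xi^\circ)=0$, and let the Jacobian of $f$ be at least $\kappa_0I$ on the ball of radius $\varrho$ about $\xi^\circ$. Let $\hat f$ be the gradient of a convex function, with $|\hat f-f|\le e<\kappa_0\varrho$ on that ball. Then the convex function has a minimizer, and all its minimizers lie within $e/\kappa_0$ of $\xi^\circ$.*

Indeed, its outward derivative is positive on every sphere about $\xi^\circ$ with radius in $(e/\kappa_0,\varrho]$.

### S1 Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Let $\iota$ be the intercept direction in $\mathbb R^{p+1}$. The empirical smoothed value is $\int\hat V(\eta-x\iota)K(x)\,dx$, so it is at most $\max\hat V$. It attains this bound: take a maximizer of $\hat V$, lower its intercept slightly, and multiply by a large constant. Hence a global minimizer $\eta$ of the risk satisfies $\hat V(\eta-x\iota)=\max\hat V$ for almost every $x\in(-1,1)$. Letting $x\downarrow0$ proves the first claim.

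Now regard $\hat V$ as a function of $\theta$. For $|\theta|\le Cn^{-1/3}$, replacing $\hat\Gamma$ by $\Gamma$ changes $\hat V(\theta)-\hat V(0)$ by at most
$$\varepsilon_n\,\mathbb P_n(|S|\le Cn^{-1/3})=o_p(n^{-2/3}).$$
The increments over $|\theta|\le\delta_n$ form a VC class with envelope $C\mathbf 1(|S|\le C\delta_n)$. Theorem 2.14.1 of van der Vaart and Wellner (1996) and (1) give
$$\sup_{|\theta|\le\delta_n}|\hat V(\theta)-\hat V(0)|=O_p\{(\delta_n/n)^{1/2}+\delta_n^2\}+o_p(n^{-2/3})=o_p(n^{-2/3}).$$

Next take $\theta=xn^{-1/3}(1,0,\dots,0)^\top$ with $0\le x\le1$. By Lindeberg's theorem, the finite-dimensional laws of $n^{2/3}\{\hat V(\theta)-\hat V(0)\}$ converge to those of $\Omega_{11}^{1/2}B(x)-G_{11}x^2/2$, where $B$ is Brownian motion. The supremum of this limit over rational $x$ is almost surely positive. So, with probability tending to one, no $\theta$ with $|\theta|\le\delta_n$ maximizes $\hat V$. ∎

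*Proof of Lemma 1.* We have $l_1'(u)=-2P(U>u)$ and $l_0'(u)=-2P(U<-u)$. For either sign $y$,
$$y\{l_1'(y\tilde u)-l_0'(yu)\}=2k_y(u,\tilde u),\qquad k_y(u,\tilde u)=P(\tilde u>yU)-P(u>-yU).$$
Hence (3) is the first-order condition of the convex problem (2). ∎

We note for later use that $k_y(u,u)=-yK(u)$.

### S2 One population step

Write the current score as $u=(S+\theta^\top Z)/h$ and the next score as $(1+\alpha)u+b^\top Z$. With $\xi=(\alpha,b)$, the next state is
$$r_+=(1+\alpha)r,\qquad \theta_+=\theta+h_+b .$$
The gradient in $\xi$ of the objective (2), divided by $2h$, is
$$
\begin{aligned}
f(\xi;h,\theta)&=h^{-1}E\Big[|\Gamma|\,k_y\{u,(1+\alpha)u+b^\top Z\}\binom uZ\Big]\\
&=\sum_{y=\pm1}E\int_{(yU-b^\top Z)/(1+\alpha)}^{-yU}\binom uZ\,a_y(hu-\theta^\top Z,Z)\,du .
\end{aligned}\tag{5}
$$
Let $f_1$ be its first coordinate and $f_2$ the remaining ones. The last expression is $C^3$ in $(\xi,h,\theta)$ near the origin, including $h\le0$. If $u_0$ denotes the lower limit of integration, then
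$$\partial_\xi f=\frac1{1+\alpha}\sum_yE\Big\{\binom{u_0}Z\binom{u_0}Z^{\!\top}a_y(hu_0-\theta^\top Z,Z)\Big\}.\tag{6}$$

**Lemma S1.** *For small $\delta$ and $(h,\theta)\in\mathcal B_\delta$, the step has the unique solution $\xi(h,\theta)=\{h\varphi(h,\theta),b(h,\theta)\}$. Near the origin, $\varphi$ is $C^2$ with $\varphi(0,0)=c$, and $b$ is $C^3$ with*
$$b(h,\theta)=-c\Lambda\theta+h^2M^{-1}\mu+O(|\theta|^2+h|\theta|+h^3).$$

*Proof.* At $h=\alpha=0$, integration in (5) gives
$$f_2=E\big[Z\{a(-\theta^\top Z,Z)Z^\top b-g(-\theta^\top Z,Z)\}\big],\qquad f_1=-\tfrac12b^\top f_2 .\tag{7}$$
By Assumption 2b, at the origin $f=0$ and $\partial_\xi f=\operatorname{diag}(M_{11}/3,M)$. The implicit function theorem gives a $C^3$ root $\xi(h,\theta)$. For $h>0$ it is the unique minimizer, because the objective is convex and its Hessian there is positive definite.

By (7), choosing $b$ to solve $f_2=0$ also solves $f_1=0$. Hence $\alpha(0,\theta)=0$ for all small $\theta$, and $\varphi=\alpha/h$ is $C^2$.

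At the origin, $\partial_hf=(-G_{11}/6,0)$ and $\partial_\theta f_2=G$. It follows that $\partial_h\alpha=c$, $\partial_hb=0$ and $\partial_\theta b=-c\Lambda$ there.

Finally take $\theta=0$, so that $\alpha=ch+O(h^2)$ and $b=O(h^2)$. Expanding $a_y(hu,Z)$ to second order and using $E\{Zg(0,Z)\}=0$ gives
$$0=f_2=\frac{Mb}{1+\alpha}+\frac{ch^2}3E\{Za'(0,Z)\}-\frac{h^2}{12}E\{Zg''(0,Z)\}+O(h^3).$$
This identifies the coefficient of $h^2$. ∎

### S3 One sample step

Let $h_*\ge n^{-1/2}$ be deterministic, and put
$$\nu_n=\{\log n/(nh_*)\}^{1/2}+n^{-2/5},\qquad J_n(h)=h^{-1}(\mathbb P_n-E)\{\Gamma ZK(S/h)\}.$$

**Lemma S2.** *For small $\delta$, with probability tending to one, the following holds for all $(h,\theta)\in\mathcal B_\delta$ with $h\ge h_*$. The sample step has a solution, and every solution equals $\xi(h,\theta)+(e^0,e)$ with $|e^0|+|e|\le C\nu_n$. Moreover, for all $\tilde h\in[h_*,\delta]$,*
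$$|e-M^{-1}J_n(\tilde h)|\le C\nu_n\big(h+\nu_n+|h/\tilde h-1|+|\theta|/\tilde h\big)+C\varepsilon_n .\tag{8}$$

*Proof.* Let $f_n$ and $\hat f$ be the empirical versions of (5), computed with $\Gamma_i$ and $\hat\Gamma_i$ respectively. Restrict $\xi$ to a small fixed ball on which (6) is uniformly positive definite. There, $k_y$ vanishes for $|u|\ge3$.

Each summand of $f_n$ is bounded by $C/h$ and vanishes outside an event of probability at most $Ch$. It is Lipschitz in $(\xi,h,\theta)$ with constant at most $Cn$. Bernstein's inequality and a union bound over a grid of mesh $n^{-3}$ therefore give
$$\sup|f_n-f|\le C\nu_n\tag{9}$$
with probability tending to one.

The same argument, applied to a Lipschitz majorant of $\mathbf 1(|u|\le3)$, gives $\mathbb P_n(|u|\le3)\le Ch$ uniformly. Since $|\Gamma|k_y$ is Lipschitz in $\Gamma$, we obtain $\sup|\hat f-f_n|\le C\varepsilon_n$. Fact (R) now proves the first assertion.

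Put $d=|\xi|+|h/\tilde h-1|+|\theta|/\tilde h$. For $d\le1/2$, the summands at $(\xi,h,\theta)$ and $(0,\tilde h,0)$ differ by at most $Cd/\tilde h$. They agree outside an event of probability at most $C\tilde h$. The same grid argument gives, uniformly,
$$|(f_n-f)(\xi;h,\theta)-(f_n-f)(0;\tilde h,0)|\le C\nu_nd+n^{-1}.$$
For $d>1/2$ this follows from (9).

The second block of $(f_n-f)(0;\tilde h,0)$ is $-J_n(\tilde h)$. At a sample solution $\hat\xi$, we have $|\hat\xi|\le C(h+|\theta|+\nu_n)$ and
$$f(\hat\xi;h,\theta)=\{\operatorname{diag}(M_{11}/3,M)+O(h+|\theta|+\nu_n)\}\binom{e^0}e .$$
Substituting these relations in $\hat f(\hat\xi;h,\theta)=0$ gives (8). ∎

### S4 Many steps

Both paths now have the form
$$r_{t+1}=r_t+\varphi(h_t,\theta_t)+r_te_t^0,\qquad \theta_{t+1}=\theta_t+h_{t+1}\{b(h_t,\theta_t)+e_t\}.\tag{10}$$
Put $\kappa=\lambda/6$ and $\rho_t=t^{-\kappa}+\nu t$.

**Lemma S3.** *Take $\delta$ small. Suppose that at a time $t_0\ge2$ the state lies in a compact set $\mathcal K\subset\mathcal B_\delta$. Suppose that (10) holds with $|e_t^0|+|e_t|\le\nu$ whenever the state is in $\mathcal B_\delta$ and $r_t\le2cT$. If $T$ is large and $\nu T$ is small, the path remains in this region for $t_0\le t\le T$, and*
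$$|r_t/(ct)-1|\le C\rho_t,\qquad|\theta_t|\le C(\omega_t+\nu).\tag{11}$$
*For $t_0\le t_1<T$,*
$$\theta_T=\Big(\frac{t_1}T\Big)^{\Lambda}\theta_{t_1}+\sum_{t=t_1}^{T-1}\Big(\frac{t+1}T\Big)^{\Lambda}\frac{e_t}{ct}+B_T+O(\nu T^{-\kappa}+\nu^2T).\tag{12}$$
*If $\lambda<2$, then $|B_T|\le CT^{-\lambda}(t_1^{\lambda-2}+t_1^{-\kappa}+\nu T)$. If $\lambda=2$, then $B_T/\omega_T\to c^{-3}\Pi M^{-1}\mu$ as $T\to\infty$ and $\nu T\to0$, with $t_1$ fixed. The constants do not depend on $t_1$, $T$, $\nu$ or the starting point in $\mathcal K$.*

*Proof.* While the path is in the stated region, small $\delta$ and $\nu T$ ensure that $r_{t+1}-r_t\in[c/2,3c/2]$. Lemma S1 also gives
$$|\theta_{t+1}|\le(1-c\lambda h_{t+1}/2)|\theta_t|+Ch_{t+1}(h_t^2+\nu).\tag{13}$$
Since we may assume $C(\delta^2+\nu)\le c\lambda\delta/2$, induction keeps the path in the region.

For large $t$ we have $1/(3ct)\le h_{t+1}\le C/t$. Then (13) reads $|\theta_{t+1}|\le(1-\kappa/t)|\theta_t|+C(t^{-3}+\nu/t)$, whence $|\theta_t|\le C(t^{-\kappa}+\nu)$. It follows that $|r_{t+1}-r_t-c|\le C\rho_t$. Summing proves the first bound in (11).

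Use this bound, Lemma S1 and $I-\Lambda/t=\{t/(t+1)\}^\Lambda+O(t^{-2})$ to rewrite (10) as
$$\theta_{t+1}=\Big(\frac t{t+1}\Big)^\Lambda\theta_t+\frac{M^{-1}\mu}{(ct)^3}+\frac{e_t}{ct}+R_t,\qquad|R_t|\le\frac{C\rho_t}t\big(|\theta_t|+t^{-2}+\nu\big).\tag{14}$$
For $0<x\le1$ we have $\|x^\Lambda\|=x^\lambda$. Hence $x_t=t^\lambda|\theta_t|$ satisfies
$$x_{t+1}\le(1+C\rho_t/t)x_t+C(t^{\lambda-3}+\nu t^{\lambda-1}).$$
Because $\sum_{t\le T}\rho_t/t\le C$, the second bound in (11) follows. In turn, $|R_t|\le C\rho_t(\omega_t+\nu)/t$.

Now iterate (14) from $t_1$. The terms $\rho_t\nu/t$ contribute $O(\nu T^{-\kappa}+\nu^2T)$. Let $B_T$ collect the term in $\mu$ and the terms of size $\rho_t\omega_t/t$. For $\lambda<2$,
$$T^\lambda|B_T|\le C\sum_{t=t_1}^{T-1}(t^{\lambda-3}+\rho_t/t),$$
which gives the stated bound. For $\lambda=2$, the term in $\mu$ contributes $\omega_Tc^{-3}\Pi M^{-1}\mu+O(T^{-2})$, and the other terms contribute $O(T^{-2}+\nu T\omega_T)$. ∎

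### S5 Proof of Theorem 1

Apply Lemma S3 with $\nu=0$. It shows that every start in $\mathcal B_\delta$ is attracted. Every attracted path enters $\mathcal B_\delta$, so $r_t/t\to c$. The case $\lambda=2$ follows from (12).

Let $\lambda<2$. Since $T^\lambda(t_1/T)^\Lambda\to t_1^\lambda\Pi$, (12) gives
$$\limsup_{T\to\infty}|T^\lambda\theta_T-t_1^\lambda\Pi\theta_{t_1}|\le C(t_1^{\lambda-2}+t_1^{-\kappa}).\tag{15}$$
Thus $T^\lambda\theta_T$ converges to some $v$ in the range of $\Pi$. Also $t_1^\lambda\Pi\theta_{t_1}\to v$ uniformly over starts in a compact set $\mathcal K\subset\mathcal B_\delta$, so $v$ is continuous on $\mathcal K$.

It remains to show that $\{v=0\}\cap\mathcal K$ is null. Consider two paths from $\mathcal K$, and write $\Delta$ for their differences. Suppose that at a large time $t_1$ we have $\Delta r_{t_1}=0$ and $\Delta\theta_{t_1}=d$, where $d\ne0$ is in the range of $\Pi$. By (11), $Q=\sup_{t\ge t_1}t^\lambda|\Delta\theta_t|$ is finite.

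We have $|\Delta h_t|\le Ct^{-2}|\Delta r_t|$, so (10) gives
$$|\Delta r_{t+1}|\le(1+Ct^{-2})|\Delta r_t|+CQt^{-\lambda}.$$
Therefore $|\Delta r_t|\le CQt^{1-\kappa}$ and $|\Delta h_t|\le CQt^{-1-\kappa}$.

On the segment between the two states at time $t$,
$$b=O(t^{-\lambda}),\qquad\partial_hb=O(t^{-1}+t^{-\lambda}),\qquad\partial_\theta b=-c\Lambda+O(t^{-\kappa}).$$
The second equation of (10) then yields
$$\Delta\theta_{t+1}=\{t/(t+1)\}^\Lambda\Delta\theta_t+O(Qt^{-1-\kappa-\lambda}).$$
Iterating gives $|t^\lambda\Delta\theta_t-t_1^\lambda d|\le CQt_1^{-\kappa}$.

Choose $t_1$, depending only on $\mathcal K$, with $Ct_1^{-\kappa}\le1/3$. Then $Q\le\frac32t_1^\lambda|d|$ and $|\Delta v-t_1^\lambda d|\le\frac12t_1^\lambda|d|$. In particular $\Delta v\ne0$.

Hence the image of $\{v=0\}\cap\mathcal K$ at time $t_1$ is a compact set that meets each translate of $\{0\}\times\operatorname{range}(\Pi)$ at most once. It is null by Fubini's theorem. In the coordinates $(r,\theta)$, the step is $C^1$ with Jacobian determinant $1+O(h)$. It is therefore a local diffeomorphism, and preimages of null sets are null. Exhausting $\mathcal B_\delta$ by compact sets completes the proof. ∎

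### S6 Proof of Theorem 2

*Step 1: the path is well defined.* Let $\eta_t$ be active, and put $\pi_y(x)=P(U<-y\eta_t^\top x)$. With $u=y\eta^\top x$, the expression in braces in (2) is
$$l_1(u)+2\pi_yu\ge2(1-\pi_y)\max(-u,0).$$
On the open set where $|\eta_t^\top x|<1$, both $\pi_y$ are below 1 and both $\bar a_y$ are positive. The objective is thus at least a positive multiple of $|\eta|$, and a minimizer exists.

The intercept coordinate of the right side of (3) lies strictly between 0 and $E|\Gamma|$. An inactive vector has score at least 1 throughout $\mathcal X$, or at most $-1$ throughout, and would make the left side equal to one of these endpoints. Every minimizer is therefore active. The function $u\mapsto\bar a_1l_1(u)+\bar a_{-1}l_1(-u)$ is strongly convex on $[-1,1]$, so the minimizer is unique.

*Step 2: a monotone quantity.* Put
$$m(\eta)=E\{|\Gamma|S\,\mathbf 1(\eta^\top X>yU)\},\qquad D(\eta)=E\{\Gamma SK(\eta^\top X)\}.$$
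Multiplying (3) by $\eta^{*\top}$ gives $m(\eta_{t+1})=m(\eta_t)+D(\eta_t)$. By Assumption 3b, $D\ge0$, with strict inequality at active points. Since $m$ is bounded,
$$\sum_tD(\eta_t)<\infty.\tag{16}$$

Suppose some iterate has $\tilde V>V_0$. Then, for some $\epsilon>0$, all later iterates lie in the closed set $\{\tilde V\ge V_0+2\epsilon\}$. Its points are active, so $D$ is continuous and positive on it. By (16), $|\eta_t|\to\infty$.

Consequently $\tilde V(\eta_t)-V(\eta_t)\to0$, and eventually $V(\eta_t)\ge V_0+\epsilon$. If a subsequence of the directions of $\eta_t$ converges to that of $\eta^*$, the path enters $\mathcal B_\delta$ and the start is attracted.

Suppose instead that no subsequence does. Since $V(-\eta^*)\le0$, the boundaries of the late iterates then lie in a compact family $\mathcal H$ of hyperplanes. Each meets the interior of $\mathcal X$, and none is the optimal boundary. We show that this contradicts (16).

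*Step 3: the norm grows at most linearly.* By compactness, each $H\in\mathcal H$ contains the center of a ball of fixed radius inside $\mathcal X$. Take this center as origin. Let $s$ be the signed distance to $H$, and let $z$ consist of 1 and orthonormal coordinates in $H$. The current score is $s/h$, with $h\asymp1/|\eta_t|$.

Extend $\bar a_y$ by zero outside $\mathcal X$. For any fixed $C_1$, uniformly over $\mathcal H$,
$$\int\sup_{|s|\le C_1h}|\bar a_y(s,z)-\bar a_y(0,z)|\,dz\le Ch.\tag{17}$$
Indeed, the Minkowski gauge of $\mathcal X$ is uniformly Lipschitz. The segment over $z$ can meet $\partial\mathcal X$ only if the gauge at $(0,z)$ is $1+O(h)$, and these $z$ have measure $O(h)$. Elsewhere we use the Lipschitz property of $\bar a_y$.

By (17),
$$D(\eta_t)=h\int_H(\bar a_1-\bar a_{-1})\,\eta^{*\top}x\,dz+O(h^2).$$
The integral is continuous and positive on $\mathcal H$. Hence $D(\eta_t)\ge1/(C|\eta_t|)$ for large $t$.

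Formulas (5)–(7) also hold in these coordinates, with $\theta=0$ and integration in $z$ in place of expectation over $Z$. They do not use Assumption 2b. By (7), $f(\cdot;0,0)$ has a root $(0,b_H)$, with $b_H$ bounded over $\mathcal H$. By (6), its Jacobian is uniformly positive definite on a fixed ball about that root. On this ball, (17) gives $f(\cdot;h,0)=f(\cdot;0,0)+O(h)$.

Fact (R) now gives $\alpha=O(h)$ and $b=O(1)$, that is, $|\eta_{t+1}-\eta_t|\le C$. Therefore $D(\eta_t)\ge1/(Ct)$, contradicting (16).

*Step 4: the remaining claims.* If $E\Gamma=0$, then $\tilde V(0)=V_0$. The gradient of $\tilde V$ at zero is $E(\Gamma X)$, which is nonzero because $E(\Gamma S)>0$. So the first step strictly increases $\tilde V$, and zero is attracted.

Finally, the step equation is $\nabla\Phi_1(\eta_{t+1})=\nabla\Phi_0(\eta_t)$, where $\Phi_j(\eta)=E\{|\Gamma|l_j(y\eta^\top X)\}$. The map $\nabla\Phi_1$ is Lipschitz. As in Step 1, $\Phi_0$ is strongly convex near every active point. The step is thus locally injective with a Lipschitz inverse, and preimages of null sets are null. An attracted start with $v=0$ eventually reaches the null set of Theorem 1, which proves the last claim. ∎

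### S7 Proofs of Theorem 3 and Corollary 1

For each fixed $t$, $\hat\eta_t\to\eta_t$ in probability. This follows by induction, because the sample objective is convex and converges pointwise in probability to an objective with a unique minimizer (Newey and McFadden, 1994, Theorem 2.7).

Choose $t_0$ with $\eta_{t_0}$ in the interior of $\mathcal B_\delta$. Apply Lemma S2 with $h_*=1/(2cT)$. Then, with probability tending to one, Lemma S3 applies with
$$\nu=C\{(T\log n/n)^{1/2}+n^{-2/5}\},\qquad\nu T=O(1/\log n).$$
In particular $\hat r_T/T\to c$ in probability.

*Step 1: remainders.* Put $s_n=\omega_T+(T/n)^{1/2}$, so that $s_n\ge n^{-2/5}$. For every $\kappa_1>0$,
$$\nu T^{-\kappa_1}+\nu^2T+\varepsilon_n=o_p(s_n).\tag{18}$$
To see this, note that $\nu\le Cs_n(\log n)^{1/2}$. This handles $\nu^2T$, and it handles $\nu T^{-\kappa_1}$ when $T\ge n^{1/6}$. When $T<n^{1/6}$, we have $\nu\le Cs_n$.

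*Step 2: bias.* The first and third terms of (12) sum to $\omega_T\{v+o_p(1)\}$. For $\lambda=2$ this is immediate from Lemma S3. For $\lambda<2$, let $n\to\infty$ with $t_1$ fixed, use $\hat\theta_{t_1}\to\theta_{t_1}$, and then let $t_1\to\infty$ using (15).

*Step 3: noise.* Define
$$W_n=(nT)^{1/2}(\mathbb P_n-E)\{\Gamma L_T(cTS)M^{-1}Z\},\qquad L_T(u)=\frac1T\sum_{t=1}^{T-1}\Big(\frac{t+1}T\Big)^\Lambda K\Big(\frac{tu}T\Big).$$
We have $L_T\to L$ pointwise. Only terms with $t<T/|u|$ contribute to $L_T(u)$, so $\|L_T(u)\|\le C(1+|u|)^{-1-\lambda}$.

Substitute $u=cTs$ and apply dominated convergence. The covariance of $W_n$ tends to $\Sigma$, since both the squared mean and the region where $S$ is bounded away from zero contribute $o(1)$. The independent summands of $W_n$ are $O\{(T/n)^{1/2}\}$, so Lindeberg's theorem gives $W_n\rightsquigarrow N(0,\Sigma)$. The limit is nondegenerate because $L$ is continuous and $L(0)=(I+\Lambda)^{-1}$.

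If $\lambda\le1$, the sum in (12) is $O(\nu)=o(T^{-\lambda})$. Also $(T/n)^{1/2}=o(T^{-\lambda})$, so the expansion holds.

If $\lambda>1$, use (8) with $\tilde h=1/(ct)$ and $t\ge t_1$ large. By (11), with $\kappa_1=\min\{\kappa,(\lambda-1)/2\}$,
$$|e_t-M^{-1}J_n\{1/(ct)\}|\le C\nu(t^{-\kappa_1}+\nu T)+C\varepsilon_n .$$
By (18), replacing $e_t$ by $M^{-1}J_n\{1/(ct)\}$ changes the sum in (12) by $o_p(s_n)$. Adding the finitely many terms with $t<t_1$ changes it by $O_p(T^{-\lambda}n^{-1/2})$. The resulting sum is exactly $(T/n)^{1/2}W_n$. This proves Theorem 3.

*Step 4: the corollary.* Parts (i) and (ii) follow by balancing the two terms and using (1). Part (v) is immediate. If $v\ne0$, every subsequential limit of $\hat\theta_T/s_n$ is either $v$ or a nondegenerate normal vector. So $|\hat\theta_T|$ has exact order $s_n$ in probability, which gives (iii). For $\lambda\le1$ we have $s_n\ge1/T\ge n^{-1/3}\log n$, which gives (iv). ∎

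### S8 Proof of Theorem 4

Apply Lemma S2 with $h_*=n^{-1/5}$, so that $\nu_n\asymp n^{-2/5}(\log n)^{1/2}$. With probability tending to one, the cap is not used during the first $t_0$ steps, and $\hat\eta_{t_0}$ lies in a compact subset of $\mathcal B_\delta$.

Afterwards, each step increases $r$ by at least $c/2$ before capping. Inequality (13), with $h_{t+1}$ taken before capping, keeps $|\theta|\le\delta$. Hence after $O(n^{1/5})$ steps every step starts at $h=h_*$, and
$$\hat\theta_{t+1}=\hat\theta_t+h_t^+\{b(h_*,\hat\theta_t)+e_t\},\qquad h_t^+\in[h_*/2,h_*].$$
Put $T_0=n^{1/5}\log^2n$. By (13), $|\hat\theta_t|\le C\nu_n$ for all $t\ge T_0/2$.

For these $t$, Lemma S1 and (8) with $\tilde h=h_*$ give, uniformly in $t$,
$$b(h_*,\hat\theta_t)+e_t=-c\Lambda(\hat\theta_t-\theta^\circ)+o_p(n^{-2/5}),\qquad\theta^\circ=G^{-1}\{h_*^2\mu+J_n(h_*)\}.$$
Each further step multiplies $|\hat\theta_t-\theta^\circ|$ by at most $1-c\lambda h_*/2$ and adds $o_p(h_*n^{-2/5})$. It follows that $\hat\theta_T=\theta^\circ+o_p(n^{-2/5})$ for $T\ge T_0$.

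Since $\int K^2=2/3$, Lindeberg's theorem gives $n^{2/5}J_n(h_*)\rightsquigarrow N(0,\frac23\Omega)$. This proves the limit, and (1) gives the regret. ∎
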